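# A DUAL REGULARIZATION ALGORITHM FOR COMPLEX RATIONAL CHEBYSHEV APPROXIMATION: ERROR FACTOR 1+ε WITH DEGREE O(n/ε) ON ARBITRARY FINITE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational Chebyshev approximation of complex data is a nonconvex generalized fractional program (GFP), for which dual algorithms give in general only a lower bound. We show that the convexified program nevertheless leads to almost optimal approximants if the degree may increase. Let $E_n$ be the best uniform error of type $(n,n)$ for arbitrary data on an arbitrary finite subset of $\mathbb C$, the poles being free outside this set. For input with rational coordinates, $k\ge0$ and $0<\eta<1$, we give a randomized algorithm, polynomial in the input length and $\log(1/\eta)$, which returns with probability at least $1/2$ an approximant of type $(n+k,n+k)$ with error at most $(1+Cn/(k+1))E_n+\eta$. The constant $C$ is absolute. The analysis rests on Jackson and Bernstein inequalities of optimal order, which we prove for rational functions on every compact subset of the plane.

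*2020 Mathematics Subject Classification.* Primary: 90C32, 41A20; Secondary: 41A17, 30E10, 68W25.

*Key words and phrases.* Nonconvex fractional programs, Lagrangian duality, rational approximation, Jackson and Bernstein inequalities.

## 1. Introduction.

We study the generalized fractional program

$$(P)\qquad E_n^2=\inf_{x=(p,q)}\ \max_{z\in Z}\ \frac{f_z(x)}{g_z(x)},\qquad f_z(x)=|\varphi(z)q(z)-p(z)|^2,\quad g_z(x)=|q(z)|^2 .$$

Here $Z\subset\mathbb C$ is nonempty and compact, and $\varphi:Z\to\mathbb C$ is continuous. The polynomials $p,q$ belong to the space $\mathcal P_n$ of complex polynomials of degree at most $n$, and $q$ has no zero on $Z$. We write $\mathcal R_n$ for the set of these quotients $p/q$. Thus $E_n=E_n(\varphi)$ is the distance from $\varphi$ to $\mathcal R_n$ in the uniform norm $\|\cdot\|_Z$.

This problem arises in model reduction, filter design and the numerical treatment of analytic functions. Its real analogue with positive denominators is a linear GFP, solved by differential correction [2]. For convex GFP there are also Dinkelbach-type algorithms [5], the dual algorithm of Barros et al. [3], and the prox-dual regularization of El Haffari and Roubi [8]. The dual methods need convexity to exclude a duality gap, and $(P)$ is not convex.

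Several approaches to $(P)$ are available. The AAA algorithm [12] is very effective in practice, but it has no general guarantee relative to $E_n$. Zhang et al. [18] maximize a dual function of the type used in [3], and show that strong duality is equivalent to Ruttan's condition [15]. When $Z$ has $m$ points, Gaussian rounding of the semidefinite relaxation, as in [4], gives error $O(\sqrt m)E_n$. For stable approximation on the unit circle, Sou, Megretski and Daniel [17] obtain the factor $n+1$ from a relaxation that uses $\bar z=1/z$. The exact stable problem is NP-hard [16].

Our aim is to remove the loss in the error with no assumption on the geometry of $Z$ or on $\varphi$. We solve the convexified form of $(P)$, draw a random denominator from its solution, and solve one regularized convex problem with that denominator fixed. The resulting correction is then reduced to $k$ poles. For finite $Z$ and rational input, this gives in randomized polynomial time, with probability at least $1/2$, a function $r\in\mathcal R_{n+k}$ such that

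$$\|\varphi-r\|_Z\le\Big(1+\frac{Cn}{k+1}\Big)E_n+\eta \tag{1}$$

(Theorem 4.9). Up to the tolerance $\eta$, and for $0<\varepsilon\le1$, we thus get the factor $1+\varepsilon$ with degree $O(n/\varepsilon)$, and the factor $O(1/\varepsilon)$ with degree $(1+\varepsilon)n$. We know of no earlier polynomial method that attains even a constant factor with degree $O(n)$ on arbitrary finite planar sets.

The proof uses a seminorm $|\cdot|_B$ for which we establish, on every compact set and with an absolute constant $C_0$,

$$E_k(h)\le \frac{C_0|h|_B}{k+1},\qquad |r|_B\le C_0\,n\,\|r\|_Z\quad(r\in\mathcal R_n).$$

On the disc, $|\cdot|_B$ corresponds to the minimal Möbius invariant space [1], and these inequalities go back to Peller [14] and Pekarskii [13]. For Bernstein inequalities on domains with regular boundary, see Dyn'kin [7], whose use of the Cauchy–Pompeiu formula we follow in spirit. The reduction of a convex combination by repeated partial colorings is taken from Matoušek [11]. The new ingredients are two estimates that are uniform in $Z$ (Lemmas 4.1 and 4.4), and a Bernstein inequality relative to the random denominator (Theorem 4.5).

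## 2. Preliminaries.

We first describe the convexified problem and the procedure of [8]. Throughout, $\|\cdot\|$ is the Euclidean norm, $D(\zeta,\delta)$ is an open disc, $dA$ is area measure, and $\partial,\bar\partial$ are the Wirtinger derivatives. We fix $C_0=36000$. No constant has been optimized.

Identify $x=(p,q)$ with its coefficient vector in $\mathbb C^{2n+2}$. The Hermitian forms $f_z,g_z$ extend to linear functions of a Hermitian matrix $X$, with $f_z(xx^*)=f_z(x)$ and $g_z(xx^*)=g_z(x)$. For $X\succ0$ put

$$\lambda(X)=\max_{z\in Z}\frac{f_z(X)}{g_z(X)},\qquad \lambda_0=\inf_{X\succ0}\lambda(X).$$

For $0<\tau\le1/2$, consider the convex GFP

$$(P_\tau)\qquad \lambda_\tau=\min_{X\in S_\tau}\lambda(X),\qquad S_\tau=\{X:\ \tau I\preceq X\preceq I\}.$$

Note that $g_z\ge\tau$ on $S_\tau$.

When $Z$ is finite, let $f=(f_z)_{z\in Z}$, $g=(g_z)_{z\in Z}$, and let $\Sigma$ be the unit simplex of $\mathbb R^Z$. The dual of $(P)$ is

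$$(Q)\qquad \sup_{y\in\Sigma}d(y),\qquad d(y)=\inf\Big\{\frac{y^\top f(x)}{y^\top g(x)}:\ x\in\mathbb C^{2n+2},\ y^\top g(x)>0\Big\}.$$

**Proposition 1.** *We have $\lambda_\tau\downarrow\lambda_0\le E_n^2$ as $\tau\downarrow0$. If $Z$ is finite, then $\lambda_0$ is the value of $(Q)$.*

*Proof.* The function $\lambda$ is invariant under positive scaling, and every $X\succ0$ has a multiple in some $S_\tau$. Also $\lambda(xx^*+\tau I)\to\|\varphi-p/q\|_Z^2$ for each feasible $x=(p,q)$. This proves the first assertion.

The form $y^\top(f-d(y)g)$ is nonnegative, so $d(y)\le\lambda_0$. Conversely, let $\mu$ exceed the value of $(Q)$. For each $y\in\Sigma$, some $X\succeq0$ of trace one satisfies $y^\top(f-\mu g)(X)<0$. By the minimax theorem, one such $X$ works for all $y$. Adding a small multiple of $I$ gives $\lambda_0\le\mu$. □

For finite $Z$, the exact version of the prox-dual algorithm of [8] for $(P_\tau)$ is the following.

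**Algorithm 2.1.** Choose $\alpha>0$ and $y_0\in\Sigma$. For $\nu=0,1,\dots$:

1. Compute $d_\nu=\min_{X\in S_\tau}y_\nu^\top f(X)/y_\nu^\top g(X)$.
2. Find a saddle point $(X_{\nu+1},y_{\nu+1})$ on $S_\tau\times\Sigma$ of $y^\top(f-d_\nu g)(X)-\alpha\|y-y_\nu\|^2$.

By ([8], Lemmas 4.1, 4.2 and Theorem 4.6), $d_\nu\uparrow\lambda_\tau$ and $\|y_{\nu+1}-y_\nu\|\to0$. We need the primal counterpart.

**Proposition 2.** *For finite $Z$, Algorithm 2.1 satisfies $\lambda(X_\nu)\to\lambda_\tau$.*

*Proof.* Put $u=(f-d_\nu g)(X_{\nu+1})$ and $\Delta=\max_z g_z(I)$. Optimality in $y$ gives
$$\max_z u_z\le y_{\nu+1}^\top u+2\sqrt2\,\alpha\|y_{\nu+1}-y_\nu\|.$$
Comparing $X_{\nu+1}$ with a matrix attaining $d_{\nu+1}$ gives $y_{\nu+1}^\top u\le\Delta(d_{\nu+1}-d_\nu)$. Since $g_z\ge\tau$, we obtain $\lambda_\tau\le\lambda(X_{\nu+1})\le d_\nu+o(1)$. □

We also need two probabilistic tools. For a standard complex Gaussian vector $\xi$, write $\xi\cdot u=\sum_l\xi_lu_l$. If $u\perp v$, then $\xi\cdot u$ and $\xi\cdot v$ are independent. The quotient $\Gamma$ of two independent standard complex Gaussians is rotation invariant, and

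$$\mathbb P(|\Gamma|>t)=\frac1{1+t^2},\qquad \mathbb E|\Gamma|=\frac\pi2. \tag{2}$$

**Theorem 2.1** (Lovett and Meka [10]). *Let $u_1,\dots,u_K\in\mathbb R^M$ and $t_1,\dots,t_K\ge0$ satisfy $\sum_l e^{-t_l^2/16}\le M/16$, and let $\delta>0$ be small. There is $\theta\in[-1,1]^M$ such that $|\theta^\top u_l|\le t_l\|u_l\|$ for all $l$, and $|\theta_j|\ge1-\delta$ for at least $M/2$ indices $j$. A randomized algorithm, polynomial in $M$, $K$ and $1/\delta$, finds such a point with probability at least $1/10$.*

## 3. The regularization of the problem with a fixed denominator.

For $w\notin Z$ put

$$\rho(w)=\operatorname{dist}(w,Z),\qquad a_w(z)=\frac{\rho(w)}{z-w},$$

so that $\|a_w\|_Z=1$. Let $\mathcal K$ be the closed absolutely convex hull of these functions in $C(Z)$. Define

$$|h|_B=\inf\{t>0:\ h-c\in t\mathcal K\ \text{for some constant } c\}\in[0,\infty].$$

The map $w\mapsto a_w$ is continuous into $C(Z)$. Hence

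$$h(z)=c+\int_{\mathbb C\setminus Z}\frac{\psi(w)}{z-w}\,dA(w)\ \text{ on } Z\quad\Longrightarrow\quad |h|_B\le\int_{\mathbb C\setminus Z}\frac{|\psi|}{\rho}\,dA. \tag{3}$$

For $0\ne q\in\mathcal P_n$, let $V(q)\subset\mathcal R_n$ be the linear space of the functions $p/q$, $p\in\mathcal P_n$, that have no pole on $Z$ after cancellation. For $t>0$ we introduce the convex auxiliary problem

$$H(q,t)=\inf\big\{\|\varphi-s-h\|_Z+t|h|_B:\ s\in V(q),\ h\in C(Z)\big\}.$$

When $Z$ is finite, finitely many poles $w$ suffice. Let $Z=\{z_1,\dots,z_m\}$ with $m\ge2$, $|z_i|\le\beta$, and $|z_i-z_j|\ge\sigma>0$ for $i\ne j$. For each $i$ and each power of two $\ell\in[\sigma/2,18\beta]$, take the points of the grid $z_i+(\ell/40)(\mathbb Z+\mathrm i\mathbb Z)$ that lie in $D(z_i,2\ell)\setminus Z$. Let $W$ be the set of all these points. It has $O(m\log(4\beta/\sigma))$ elements.

**Proposition 3.** *For finite $Z$ as above, every function $h$ on $Z$ can be written as $c+\sum_{w\in W}c_wa_w$ with $\sum_w|c_w|\le2|h|_B$.*

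*Proof.* Let $0\ne\mu\in\mathbb C^m$ with $\sum\mu_i=0$, and put $\psi(w)=\sum_i\mu_i/(z_i-w)$. Then $\sum_i\mu_ia_w(z_i)=\rho(w)\psi(w)$, and $0<\sup\rho|\psi|<\infty$. Normalize this supremum to $1$. By finite-dimensional duality, it suffices to prove that $\max_W\rho|\psi|\ge1/2$.

For $0<|w-z_i|\le\sigma/2$, the function $\rho|\psi|$ is the modulus of the holomorphic function $(w-z_i)\psi(w)$. It is therefore largest on the boundary circle. Next, $w^2\psi$ is holomorphic for $2\beta\le|w|\le\infty$, and its modulus is at most $4\beta$ on $|w|=2\beta$. So $\rho|\psi|\le3/4$ for $|w|\ge8\beta$. The supremum is thus attained at a point $w_0$ with $\rho_0=\rho(w_0)\in[\sigma/2,9\beta]$.

Taking $\ell/2<\rho_0\le\ell$, we find $w\in W$ with $|w-w_0|\le\rho_0/20$. Since $|\psi|\le2/\rho_0$ on $D(w_0,\rho_0/2)$, the Cauchy estimates give $|\psi(w)-\psi(w_0)|\le2/(9\rho_0)$. Hence $\rho(w)|\psi(w)|\ge\frac{19}{20}\cdot\frac79>\frac12$. □

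We can now state the method for finite $Z$.

**Algorithm 3.1.** Choose $k\ge0$ and a tolerance $\eta>0$.

1. Find $X\succ0$ with $\lambda(X)\le(E_n+\eta)^2$ by solving $(P_\tau)$ approximately for a small $\tau$.
2. Draw a centered complex Gaussian vector $(p,q)$ with covariance $X$, and keep $q$.
3. Solve the second-order cone program
$$\min_{\hat p\in\mathcal P_n,\ c\in\mathbb C^W}\ \Big\|\varphi-\frac{\hat p}{q}-\sum_{w\in W}c_wa_w\Big\|_Z+\frac{C_0}{k+1}\sum_{w\in W}|c_w|. \tag{4}$$
4. Replace $\sum c_wa_w$ by the sum $h_k$ of at most $k$ terms given by Theorem 4.2. Return $\hat p/q+h_k$.

**Remark 1.** By Propositions 1 and 2, Algorithm 2.1 produces a matrix as required in Step 1. Lemma 4.8 below gives a suitable $\tau$ without knowledge of $E_n$. For the polynomial bound we solve $(P_\tau)$ by the ellipsoid method. We claim no such bound for Algorithm 2.1.

## 4. Error bound and complexity of Algorithm 3.1.

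Up to and including Theorem 4.7, $Z$ is any nonempty compact subset of $\mathbb C$. We begin with the results needed for Step 4.

**Lemma 4.1.** *Let $w_1,\dots,w_M\notin Z$ and $v(z)=(a_{w_j}(z))_{j\le M}$. If $T\subset Z$ and $\|v(z)-v(z')\|>\delta$ for all distinct $z,z'\in T$, then $|T|\le\max\{1,\,80M/\delta^2\}$.*

*Proof.* We may assume $2\le|T|<\infty$. For $z\in T$, let $z^*$ be a nearest other point of $T$ for the usual distance, and let $D_z=D(z,|z-z^*|)$. A point of $D_z\cap D_{z'}$ sees the segment $[z,z']$ under an angle greater than $\pi/3$. So no point belongs to more than five of these discs.

View $a_{w_j}$ as a Möbius map onto the Riemann sphere of radius one. It maps $D_z$ onto a spherical cap whose closure contains $a_{w_j}(z)$ and $a_{w_j}(z^*)$. These two values have modulus at most one, so their chordal distance is at least their Euclidean distance. A cap of chordal radius $t$ has area $\pi t^2$ and chordal diameter at most $2t$. Therefore
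$$\sum_{z\in T}\frac\pi4\,|a_{w_j}(z)-a_{w_j}(z^*)|^2\le5\cdot4\pi .$$
Summing over $j$ gives $|T|\delta^2\le80M$. □

**Theorem 4.2** (Jackson inequality). *Let $h=\sum_{j=1}^Nc_ja_{w_j}$ and $k\ge0$. There is a linear combination $h_k$ of at most $k$ of the $a_{w_j}$ with*
$$\|h-h_k\|_Z\le\frac{C_0}{k+1}\sum_j|c_j|.$$
*Consequently, $E_k(h)\le C_0|h|_B/(k+1)$ for every $h\in C(Z)$.*

*Proof.* Assume $\sum|c_j|\le1$. If $k<500$, take $h_k=0$. Let $N>k\ge500$. We show how to pass to at most $7N/8$ terms, with error at most $4500/N$ and without increasing $\sum|c_j|$.

Let $J$ index the $M=\lceil N/2\rceil$ coefficients of smallest modulus. Then $|c_j|\le2/N$ on $J$. Put $v(z)=(a_{w_j}(z))_{j\in J}$ and $u(z)=(c_ja_{w_j}(z))_{j\in J}$.

Let $\delta_i=128\cdot2^{-i}$, and let $i_1$ be the first index with $\delta_{i_1}\le M^{-1/2}$. For $0\le i\le i_1$, choose a maximal set $T_i\subset Z$ that is $\delta_i$-separated in the sense of Lemma 4.1. Then $|T_i|\le4^iM/200$. By maximality, each $z\in T_i$ with $i\ge1$ has a parent $z^-\in T_{i-1}$ such that $\|v(z)-v(z^-)\|\le\delta_{i-1}$.

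Apply Theorem 2.1 with $\delta=1/N$ to the following vectors:

- $(|c_j|)_{j\in J}$, with threshold $0$;
- the real and imaginary parts of $u(z)$, $z\in T_0$, with threshold $0$;
- the real and imaginary parts of $u(z)-u(z^-)$, $z\in T_i$, $1\le i\le i_1$, with threshold $6\sqrt i$.

The hypothesis holds, because $e^{-36/16}<1/8$ and
$$1+2\sum_{i\ge0}\frac{4^iM}{200}\,8^{-i}=1+\frac M{50}\le\frac M{16}.$$

Let $\theta$ be the resulting point. Join any $z\in Z$ to a point of $T_{i_1}$ within $v$-distance $\delta_{i_1}$, and follow the parents down to $T_0$. Using the Cauchy–Schwarz inequality on the first link, we get
$$\Big|\sum_{j\in J}\theta_jc_ja_{w_j}(z)\Big|\le\frac2N\Big(1+\sum_{i\ge1}6\sqrt i\,\delta_{i-1}\Big)\le\frac2N\big(1+1536\sqrt2\big)<\frac{4400}N .$$

After changing the sign of $\theta$ if necessary, at least $N/8$ indices satisfy $\theta_j\le-1+1/N$. Replace $c_j$ by $(1+\theta_j)c_j$ for $j\in J$. This preserves $\sum|c_j|$. Then delete the terms with $\theta_j\le-1+1/N$, at an additional cost of at most $1/N$. This is the required reduction.

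Repeat it until at most $k$ terms remain. The total error is at most $\frac{4500}{k+1}\sum_{i\ge0}(7/8)^i=\frac{C_0}{k+1}$. The last assertion follows by density, since a constant plus $k$ simple fractions belongs to $\mathcal R_k$. □

The next two lemmas prepare the Bernstein inequalities.

**Lemma 4.3.** *Let $R$ be a nonconstant rational function of degree at most $\ell$. Let $\rho_R(w)$ be the distance from $w$ to $\{z\in\mathbb C:|R(z)|\le|R(w)|/2\}$. Then*
$$\int_{\{1/2\le|R|\le12\}}\frac{|R'|}{|R|\,\rho_R}\,dA\le100\pi\ell .$$

*Proof.* Form a list $v_1,v_2,\dots$ as follows. Each critical point of $R$ on the sphere, of multiplicity $\mu$, contributes its value $2\mu$ times. The point $\infty$ contributes $R(\infty)$ once more. Infinite values are discarded. There are at most $2\ell-2$ critical points counted with multiplicity, so the list has fewer than $4\ell$ entries.

Fix $\zeta\ne0$ outside the list. For $w\in R^{-1}(\zeta)$, let $b(w)$ be the supremum of the radii $\delta$ for which $R^{-1}$ has a holomorphic branch $D(\zeta,\delta)\to\mathbb C$ sending $\zeta$ to $w$. We claim that, for every $\delta>0$,
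$$\#\{w\in R^{-1}(\zeta):b(w)<\delta\}\le\#\{j:|\zeta-v_j|<\delta\}. \tag{5}$$

Indeed, let $\Omega$ be a component of $R^{-1}(D(\zeta,\delta))$ on the sphere, and let $e$ be the degree of $R$ on $\Omega$. By the Riemann–Hurwitz formula, $\Omega$ contains at least $e-1$ critical points counted with multiplicity. If $e\ge2$, these contribute at least $2(e-1)\ge e$ entries to the right side of (5). If $e=1$, then either $\infty\in\Omega$, which contributes one entry, or the preimage of $\zeta$ in $\Omega$ has $b(w)\ge\delta$. This proves (5).

Put $b_1(w)=\min\{b(w),|\zeta|/2\}$. Integrating (5) against $d\delta/\delta^2$ over $(0,|\zeta|/2)$ gives
$$\sum_{w\in R^{-1}(\zeta)}\frac1{b_1(w)}\le\frac{2\ell}{|\zeta|}+\sum_{j:\ |\zeta-v_j|<|\zeta|/2}\frac1{|\zeta-v_j|}.$$

The inverse branch is univalent. By Koebe's one-quarter theorem, its image of $D(\zeta,b_1(w))$ contains the disc of center $w$ and radius $b_1(w)/(4|R'(w)|)$. On this disc $|R|>|\zeta|/2$. Hence $1/\rho_R(w)\le4|R'(w)|/b_1(w)$. The change of variable $\zeta=R(w)$ now bounds the integral by
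$$4\int_{1/2\le|\zeta|\le12}\frac{2\ell}{|\zeta|^2}\,dA+4\sum_j\int_{|\zeta-v_j|<|\zeta|/2}\frac{dA}{|\zeta|\,|\zeta-v_j|}.$$
In the last integral, $|\zeta|>2|v_j|/3$ and $|\zeta-v_j|<|v_j|$, so its value is at most $3\pi$. The total is at most $16\pi\ell(\ln24+3)<100\pi\ell$. □

**Lemma 4.4.** *Let $\mathbf u,\mathbf v$ be nonzero vector polynomials of degree at most $\ell$, and let $U=\|\mathbf u\|/\|\mathbf v\|$. If $\mathbf v$ does not vanish on $Z$ and $U\le1$ on $Z$, then*
$$\int_{\{2<U<3\}}\frac{|\partial\ln U|}{\rho}\,dA\le500\pi\ell .$$

*Proof.* Let $\xi,\tilde\xi$ be independent standard complex Gaussian vectors, and put $R=(\xi\cdot\mathbf u)/(\tilde\xi\cdot\mathbf v)$. Fix $w$ with $\mathbf v(w)\ne0$ and $2<U(w)<3$. Let $z\in Z$ be nearest to $w$. We consider three events.

(a) *$1/2\le|R(w)|\le12$.* The variable $|R(w)|/U(w)$ is distributed as $|\Gamma|$. By (2), this event fails with probability at most $2/17$.

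(b) *$|R(z)|\le|R(w)|/2$.* If $\mathbf u(z)=0$, this holds almost surely. Otherwise, the pair
$$\Big(\frac{|\xi\cdot\mathbf u(z)|}{\|\mathbf u(z)\|},\ \frac{|\xi\cdot\mathbf u(w)|}{\|\mathbf u(w)\|}\Big)$$
is exchangeable, and so is the independent pair formed from $\tilde\xi$ and $\mathbf v$. Thus $|R(z)/R(w)|=Y\,U(z)/U(w)\le Y/2$, where $Y$ and $1/Y$ have the same law. The event has probability at least $1/2$.

(c) *$|R'(w)/R(w)|\ge|\partial\ln U(w)|$.* At $w$, write $\mathbf u'=(\partial\ln\|\mathbf u\|^2)\,\mathbf u+\mathbf u^\perp$ with $\mathbf u^\perp\perp\mathbf u$, and similarly for $\mathbf v$. Then
$$\frac{R'}R=2\,\partial\ln U+\Big(\frac{\xi\cdot\mathbf u^\perp}{\xi\cdot\mathbf u}-\frac{\tilde\xi\cdot\mathbf v^\perp}{\tilde\xi\cdot\mathbf v}\Big).$$
The term in parentheses is rotation invariant. A disc $D(-2c,|c|)$, $c\ne0$, is seen from the origin under the angle $\pi/3$. So the event fails with probability at most $1/6$.

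The three events hold together with probability at least $\frac12-\frac16-\frac2{17}>\frac15$. In that case $R$ is nonconstant, $w$ lies in the domain of integration of Lemma 4.3, and the integrand there is at least $|\partial\ln U(w)|/\rho(w)$. Taking expectations in Lemma 4.3 and using Tonelli's theorem completes the proof. □

**Theorem 4.5** (Bernstein inequalities). *Let $r\in\mathcal R_n$.*

1. *We have $|r|_B\le C_0\,n\,\|r\|_Z$.*
2. *Let $(p,q)$ be a centered complex Gaussian vector with covariance $X\succ0$. There is a random $\tilde s\in V(q)$ such that*
$$\mathbb E\,|r-\tilde s|_B\le C_0\,n\,\big(\sqrt{\lambda(X)}+\|\varphi-r\|_Z\big).$$

*Proof.* We begin with 2. Write $X=\sum_lx_lx_l^*$, where the $x_l=(p_l,q_l)$ form a basis of $\mathbb C^{2n+2}$. Put $\mathbf p=(p_l)_l$ and $\mathbf q=(q_l)_l$. We may take $p=\xi\cdot\mathbf p$ and $q=\xi\cdot\mathbf q$. The vectors $\mathbf p(w),\mathbf q(w)$ are linearly independent for every $w$, and so are their leading coefficient vectors. Let
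$$\kappa=\sqrt{\lambda(X)}+\|\varphi-r\|_Z>0,\qquad U=\frac{\|\mathbf p-r\mathbf q\|}{\kappa\,\|\mathbf q\|}.$$
Since $\|\mathbf p-\varphi\mathbf q\|^2\le\lambda(X)\|\mathbf q\|^2$ on $Z$, we have $U\le1$ on $Z$. After clearing the denominator of $r$, Lemma 4.4 applies with $\ell=2n$.

Choose a smooth function $\chi_0$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty]$, with $|\chi_0'|\le2$. Then $\chi=\chi_0(U)$ is smooth on the Riemann sphere. It equals $1$ near $Z$ and vanishes near the poles of $r$.

Almost surely, $q$ has $n$ distinct zeros $\zeta_j$. Write
$$s=\frac pq=\gamma_0+\sum_j\frac{\gamma_j}{z-\zeta_j},\qquad \tilde s=\gamma_0+\sum_j\frac{(1-\chi(\zeta_j))\gamma_j}{z-\zeta_j}.$$
Then $\tilde s\in V(q)$. Consider
$$F=\chi\,(r-s)+\sum_j\frac{\chi(\zeta_j)\gamma_j}{z-\zeta_j}.$$
This function is bounded, and it is smooth on the sphere away from the $\zeta_j$. There it satisfies $\bar\partial F=(r-s)\bar\partial\chi$. Near $Z$ it coincides with the holomorphic function $r-\tilde s$.

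Apply the Cauchy–Pompeiu formula on a large disc from which small discs around the $\zeta_j$ are removed. Since $F$ is bounded, the small circles contribute nothing in the limit. We obtain
$$r(z)-\tilde s(z)=F(\infty)+\frac1\pi\int\frac{(r-s)(w)\,\bar\partial\chi(w)}{z-w}\,dA(w)\qquad(z\in Z). \tag{6}$$

Fix $w$ with $2<U(w)<3$. At this point, write $\mathbf p-r\mathbf q=\mu\mathbf q+\mathbf e$ with $\mathbf e\perp\mathbf q$. Then $s-r$ is distributed as $\mu+\Gamma\|\mathbf e\|/\|\mathbf q\|$. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E|r(w)-s(w)|\le|\mu|+\frac\pi2\,\frac{\|\mathbf e\|}{\|\mathbf q\|}\le2\kappa U(w)\le6\kappa .$$
Also $|\bar\partial\chi|\le6|\partial\ln U|$ on $\{2<U<3\}$, and $\bar\partial\chi=0$ elsewhere. From (3), (6) and Lemma 4.4,
$$\mathbb E|r-\tilde s|_B\le\frac{36\kappa}\pi\cdot500\pi\cdot2n=C_0n\kappa .$$

For 1, we may assume $\kappa=\|r\|_Z>0$. Repeat the argument with $U=|r|/\kappa$ and $s=\tilde s=0$. Now $\ell=n$, and $|r|\le3\kappa$ wherever $\bar\partial\chi\ne0$. This gives $|r|_B\le9000\,n\kappa$. □

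The bound in part 2 involves the error of $r$, and not its size. Moreover, $q$ is drawn without knowing $r$.

Part 1 and Theorem 4.2 have a consequence of independent interest. Consider the convex functional $K(t)=\inf_h\{\|\varphi-h\|_Z+t|h|_B\}$.

**Corollary 4.6.** *For every compact $Z$, every $\varphi\in C(Z)$ and every $n\ge0$,*
$$\frac{E_n}{C_0}\le K\Big(\frac1{n+1}\Big)\le\frac{13\,C_0}{n+1}\sum_{j=0}^nE_j .$$
*In particular, for $0<a<1$, we have $E_n=O(n^{-a})$ if and only if $K(t)=O(t^a)$ as $t\downarrow0$.*

*Proof.* The left inequality follows from Theorem 4.2. For the right one we use the classical telescoping argument ([6], Chapter 7). Let $2^i\le n+1<2^{i+1}$. For $0\le l\le i$, choose $r_l\in\mathcal R_{2^l-1}$ with error arbitrarily close to $E_{2^l-1}$. The function $r_0$ is constant, and $r_{l+1}-r_l\in\mathcal R_{3\cdot2^l}$. Up to arbitrarily small terms, Theorem 4.5 and the monotonicity of $E_j$ give
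$$|r_i|_B\le6C_0\sum_{l<i}2^lE_{2^l-1}\le12C_0\sum_{j\le n}E_j,\qquad \|\varphi-r_i\|_Z\le\frac2{n+1}\sum_{j\le n}E_j .$$
Take $h=r_i$. □

We now bound the value of the auxiliary problem.

**Theorem 4.7.** *Let $Z$ be compact, $\eta>0$, $X\succ0$ and $\lambda(X)\le(E_n+\eta)^2$. Let $q$ be drawn as in Step 2. Then $E_{n+k}\le H(q,C_0/(k+1))$ for all $k\ge0$. Moreover, on an event of probability at least $3/4$,*
$$H(q,t)\le(1+8C_0nt)(E_n+\eta)\qquad\text{for all } t>0 .$$

*Proof.* For $s\in V(q)$ and $h\in C(Z)$, we have $E_{n+k}(\varphi)\le\|\varphi-s-h\|_Z+E_k(h)$. Theorem 4.2 gives the first assertion.

Choose $r\in\mathcal R_n$ with $\|\varphi-r\|_Z\le E_n+\eta$. By Theorem 4.5 and Markov's inequality, $|r-\tilde s|_B\le8C_0n(E_n+\eta)$ with probability at least $3/4$. Take $s=\tilde s$ and $h=r-\tilde s$ in the definition of $H$. □

It remains to bound the running time. From now on, $Z=\{z_1,\dots,z_m\}$, the numbers $z_i$ and $\varphi(z_i)$ have rational real and imaginary parts, and $\eta\in(0,1)$ is rational. Let $L$ be the total binary length of these data and of $n$ and $k$. The symbol $\operatorname{poly}(L)$ denotes a polynomial that does not depend on the instance.

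**Lemma 4.8.** *If $n<m$, then $\lambda_\tau\le(E_n+\eta)^2$ for $\tau=2^{-\operatorname{poly}(L)}$.*

*Proof.* By Lagrange's formula, there is $\Lambda=2^{\operatorname{poly}(L)}\ge2\|\varphi\|_Z+1$ with the following property. If data of modulus at most one are given on at most $n+1$ nodes, then their interpolation polynomial has coefficient norm at most $\Lambda$ and modulus at most $\Lambda$ on $Z$.

Take $p/q\in\mathcal R_n$ with error at most $E_n+\eta/3$ and $\|q\|_Z=1$. Then $|p|\le\Lambda|q|$ on $Z$, and at most $n$ nodes satisfy $|q|<1/\Lambda$. Put $\omega=\eta/(24\Lambda^2)$. One of the $n+1$ intervals $[\omega^{j+1}/\Lambda,\ \omega^j/\Lambda)$, $0\le j\le n$, contains no value $|q(z_i)|$. Write it as $[\gamma,\gamma/\omega)$.

Add interpolation polynomials to $p$ and $q$, so that $(p,q)=(\gamma\varphi,\gamma)$ at the nodes where $|q|<\gamma$. On $Z$, the two corrections are bounded by $2\Lambda^2\gamma$ and $2\Lambda\gamma$ respectively. At the other nodes $|q|\ge\gamma/\omega$, so the quotient changes by at most $8\Lambda^2\omega=\eta/3$.

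The new pair $x$ has error at most $E_n+2\eta/3$. Its denominator satisfies $\gamma\le|q|\le2$ on $Z$, and $\|x\|\le3\Lambda^2$. Therefore $X=\tau I+(1-\tau)xx^*/\|x\|^2\in S_\tau$ satisfies
$$\lambda(X)\le(E_n+2\eta/3)^2+18\,\tau\Lambda^4\gamma^{-2}\max_zf_z(I).$$
Since $\gamma\ge\omega^{n+1}/\Lambda$ and $n<m\le L$, the assertion follows. □

**Theorem 4.9.** *Let $C=16C_0^2$. For finite $Z$ with rational data as above and any $n,k\ge0$, there is a randomized algorithm, polynomial in $L$, that returns with probability at least $1/2$ a function $r\in\mathcal R_{n+k}$ satisfying*
$$\|\varphi-r\|_Z\le\Big(1+\frac{Cn}{k+1}\Big)E_n+\eta .$$

*Proof.* If $n+k\ge m-1$, return the interpolation polynomial. Otherwise $n,k<m$. Put $\eta_1=\eta/(2Cn+5)$ and run Algorithm 3.1 with tolerance $2\eta_1$, as follows.

*Step 1.* Take $\tau$ from Lemma 4.8 for the tolerance $\eta_1$. Bisect on $\mu\in[0,\lambda(I)]$. For each $\mu$, minimize the convex function $\max_z(f_z-\mu g_z)$ on $S_\tau$ to accuracy $2^{-\operatorname{poly}(L)}$ by the ellipsoid method ([9], Chapter 4). Since $g_z\ge\tau$, this gives in polynomial time a matrix $X\in S_\tau$ with $\lambda(X)\le\lambda_\tau+\eta_1^2\le(E_n+2\eta_1)^2$.

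*Step 2.* By Proposition 3, the value of (4) is at most $H(q,2C_0/(k+1))$. By Theorem 4.7, with probability at least $3/4$ it is at most
$$\Big(1+\frac{Cn}{k+1}\Big)(E_n+2\eta_1). \tag{7}$$
Each $q(z_i)$ is a complex Gaussian of variance at least $\tau$, and $X\preceq I$. So, with probability at least $9/10$, we also have $|q(z_i)|^2\ge\tau/(20m)$ for all $i$, and the coefficient vector of $q$ has squared norm at most $20(n+1)$. Assume that both events occur.

*Step 3.* It suffices to consider points where the objective of (4) does not exceed its value $\|\varphi\|_Z$ at the origin. At such points, $c$ and the values $\hat p(z_i)$ are bounded by $2^{\operatorname{poly}(L)}$. Hence so are the coefficients of $\hat p$. On a box of this size, rounding $q$ and the numbers $\rho(w)$ to $\operatorname{poly}(L)$ bits changes the objective by at most $\eta_1/2$. In particular, the Gaussian vector is needed only to this precision.

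The set $W$ has polynomial size. The ellipsoid method therefore finds, in polynomial time, a point whose objective exceeds (7) by at most $2\eta_1$.

*Step 4.* The proof of Theorem 4.2 uses $O(\log|W|)$ reductions. In each of them, the sets $T_i$ are found greedily, and Theorem 2.1 is applied to polynomially many vectors. Its conclusion can be checked. So polynomially many repetitions make all the reductions succeed with probability at least $9/10$. Working with $\operatorname{poly}(L)$ bits adds at most $\eta_1$ to the error.

By Theorem 4.2, the error made in Step 4 is otherwise bounded by the penalty term of (4). The final error is thus at most (7) plus $3\eta_1$, which gives the stated bound. The probability of failure is at most $\frac14+\frac1{10}+\frac1{10}<\frac12$. □

## 5. Examples and limitations.

We close with two examples showing what can be expected from these estimates.

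**Example 1.** The orders in Theorem 4.2 and in part 1 of Theorem 4.5 are optimal. Let $Z$ be the closed unit disc and $h=z^n$, $n\ge1$. By Rouché's theorem, $E_{n-1}(h)=1$. The two theorems then give $n/C_0\le|h|_B\le C_0n$, so both are attained up to constant factors.

**Example 2.** In Theorem 4.7, $E_n$ cannot be replaced by the lower bound $\sqrt{\lambda_0}$. Let $Z=\{|z|\le\beta\}$, and let $X\succeq0$ be the matrix associated with
$$\mathbf q=(2^{-j^2}z^j)_{j=0}^n,\qquad \mathbf p=(j\,2^{-j^2}z^j)_{j=0}^n.$$
Let $\varphi(z)$ be the mean of the probability distribution $\pi_j\propto4^{-j^2}|z|^{2j}$ on $\{0,\dots,n\}$. Then $f_z(X)/g_z(X)$ is its variance. If $j_0$ is a mode, then $\pi_{j_0\pm l}\le16^{-l(l-1)/2}$. So the variance is less than $3$, and $\lambda_0\le3$.

On the other hand, $\varphi(0)=0$, while for large $\beta$ the function $\varphi$ equals a constant at least $n-1$ on the boundary circle. The mean value property gives $E_N\ge(n-1)/2$ for every $N$. Thus the convexified value can underestimate the error by a factor of order $n$, however many poles are added. This is why our analysis compares the random denominator with a nearly best approximant, and not with the dual bound.

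The constants obtained here are far too large to predict practical behavior, and we report no numerical tests. Theorem 4.9 does not cover weighted errors or constraints on the location of the poles. We also do not know whether the trade-off between $k$ and the error in (1) is optimal among polynomial algorithms.
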